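# On model-free diagonal control of positive systems with polylogarithmic regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider positive linear systems in which $m$ inputs, confined to a known compact convex set, act on the diagonal of the dynamic matrix. The dynamics and the number of states are unknown, and the controller observes one scalar per step along a single trajectory. Let $\lambda^\star$ be the optimal growth rate under constant inputs. We construct a randomized feedback under which, with probability $1-\delta$, the logarithmic growth of the total population exceeds $\lambda^\star t$ by at most $H\,\mathrm{poly}(m,\log(T/\delta))$ for all $t\le T$. Here $H$ is a known bound on $|\lambda^\star|$, the effect of the inputs per step, the logarithmic measurement error, and the logarithmic transient of the best constant input. No stabilizing input is needed in advance. Without knowledge of $H$, a single feedback almost surely achieves growth rate at most $\lambda^\star$ on every time-invariant system of the class, provided the logarithmic measurement error is bounded. When the admissible inputs are uniformly stabilizing and the disturbance is bounded and nonnegative, the method attains the optimal $\mathcal H_\infty$ level up to polylogarithmic excess energy. In the worst case, the regret is at least of order $Hm\log(T/(mH))$ for randomized feedback and $HT^{m/(m+1)}$ for deterministic feedback.

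## I. INTRODUCTION

A convex formulation of a control problem is of limited use when the data that define it cannot be measured. Diagonal control of positive systems is a case in point. The growth rate of such a system is convex in the diagonal entries [1], and so is its response over a finite horizon [2], [3]. In [4], [5], Dhingra, Colombino, and Jovanović prove convexity of the $\mathcal H_2$ and $\mathcal H_\infty$ norms and use it to design drug combinations for the HIV model of [6]. These designs require a list of all mutants, with their replication rates, mutation rates, and drug sensitivities. A physician may have only a rough measurement of total viral load, in one patient who cannot be reset.

Control without a model has a long history. In [7], [8], controllers are tried and then discarded when the data contradict them. In [9], a pool of $N$ candidates is handled with regret $\tilde O(N^{1/3}T^{2/3})$ plus a term exponential in the number of destabilizing candidates, and the use of controller structure is raised as an open direction. In [10], a matching controller is identified in $O(N\log^2N)$ steps. For a grid of doses, $N$ is exponential in the number of drugs. In [11], unknown linear systems are controlled from state measurements at a cost exponential in the state dimension. In [12], population models with known dynamics and measured state are controlled with regret of order $\sqrt T$ under a mixing assumption on the comparators. These works measure cumulative costs, so their bounds are not directly comparable with bounds on logarithmic growth. For the problem considered here, the standard combination of bandit convex optimization [13] with batching [14] leads to regret of order $T^{2/3}$.

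In this paper, we show that convexity makes the model unnecessary. Given the scalar bound $H$, the regret can be made polynomial in the number of inputs and polylogarithmic in the horizon. The number of states enters only through $H$. For the growth problem, we need neither mixing nor stability, and the bounded measurement error may be adversarial. We also show that randomization is indispensable, so that no deterministic switching scheme has such a guarantee.

The controller holds a dose until the output has grown by a prescribed amount, and it records the logarithm of the time this takes. This statistic is not convex, but it increases along every ray toward the optimal dose, and we extract cutting planes from it. The idea of obtaining cuts from a logarithm smoothed at many scales, while controlling the derivative with respect to the smoothing width, is due to Lee and Valiant [15]. They query a fixed star-convex function or a fixed distribution of such functions. Here every query changes the function, and only monotonicity along rays is available.

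Section II formulates the problem and states the main theorem. Section III constructs the controller and proves the theorem. Section IV gives examples that establish the lower bounds, and Section V discusses limitations.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^m$, and $e_i$ for the coordinate vectors. The $\ell_1$ norm and its induced matrix norm are $\|\cdot\|_1$, and the spectral norm is $\|\cdot\|$. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. A matrix is Metzler if its off-diagonal entries are nonnegative. Inequalities between vectors are entrywise, and $\mathbf 1$ is the vector of ones.

## II. PROBLEM FORMULATION

### A. Background material

We study the system

$$\dot x=(A(t)+K(u))\,x+Bd,\qquad z=Cx. \tag{1}$$

The matrix $A(t)\in\mathbb R^{n\times n}$ is Metzler and piecewise continuous, and $K(u)$ is diagonal and linear in $u$. The quantities $B$, $C$, $d(t)$, and $x(0)$ are nonnegative. The input $u$, called the *dose*, lies in a compact convex set $U\subset\mathbb R^m$ with nonempty interior. The following four facts are known.

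**Lemma 1** (cf. [2], [3]): Fix $x(s)\ge0$ and $p\ge0$, and hold $u$ constant on $[s,t]$. Then $u\mapsto p^Tx(t)$ is log-convex or identically zero.

*Proof:* Expand the transition matrix in powers of the off-diagonal part of $A$. This writes $p^Tx(t)$ as a sum of integrals of nonnegative multiples of exponentials of affine functions of $u$. Apply Hölder's inequality. ■

The next lemma, a consequence of the Donsker–Varadhan formula [16], shows that no controller has a better rate than the best constant dose.

**Lemma 2:** Let $A$ be constant and irreducible, $d=0$, $x(0)>0$, and $\lambda^\star=\min_{u\in U}\alpha(A+K(u))$. Then $\log\mathbf 1^Tx(t)-\lambda^\star t$ is bounded below, uniformly over $t\ge0$ and over all inputs $u(\cdot)$ with values in $U$.

*Proof:* Let $u^\star$ be a minimizer and $\bar A=A+K(u^\star)$. Let $w$ and $v$ be the left and right Perron vectors of $\bar A$, with $w^Tv=1$. Put $\mu_i=w_iv_i$ and $y_i=x_i/v_i$. Optimality gives $\sum_i\mu_iK_{ii}(u-u^\star)\ge0$ on $U$. Hence

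$$\frac{d}{dt}\sum_i\mu_i\log x_i\ \ge\ \sum_{i,j}w_i\bar A_{ij}v_j\frac{y_j}{y_i}\ \ge\ \sum_{i,j}w_i\bar A_{ij}v_j\Big(1+\log\frac{y_j}{y_i}\Big)=\lambda^\star .$$

Finally, $\log\mathbf 1^Tx\ge\sum_i\mu_i\log x_i$. ■

**Lemma 3** (shallow cut [17, Ch. 3]): Let $E=c+P\mathbb B$ be an ellipsoid and $|a|=1$. The set $\{c+Pw: w\in\mathbb B,\ \langle a,w\rangle\ge-1/(2m)\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-1/(8(m+1))}\operatorname{vol}E$.

The exact volume ratio is $3/4$ for $m=1$, and it is $\big(1+\frac{3}{4(m^2-1)}\big)^{(m-1)/2}\big(1-\frac1{2(m+1)}\big)$ for $m\ge2$.

**Lemma 4** ([18, Theorem 3.5]): If $X_1,\dots,X_N$ are martingale differences in $\mathbb R^m$ with $|X_k|\le b$, then $\mathbf P(|\sum_kX_k|\ge Ns)\le2e^{-Ns^2/(2b^2)}$ for $s>0$.

### B. The model-free control problem

The dose $u_t$ is applied on $[t,t+1)$ for $t=0,1,\dots$. A *history* $h$ is a finite sequence of doses. A *plant* is a pair of measurable real functions of the history: the accumulated cost $V$ and its measurement $\hat V$. We write $V(t)$ and $\hat V(t)$ for their values after $t$ steps. Let $\Delta_h(u,t)$ be the increase of $V$ when the history $h$ is followed by $t$ steps of the constant dose $u$.

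**Definition 1:** Let $H>0$ and $|\lambda^\star|\le H$. A plant is an *$(H,\lambda^\star)$-plant* for the horizon $T$ if there is $u^\star\in U$ such that, for all histories $h$ and all $1\le t\le T$:

- (P1) $\Delta_h(\cdot,t)$ is convex on $U$;
- (P2) $|\Delta_h(u,t)-\Delta_h(v,t)|\le Ht$ for all $u,v\in U$;
- (P3) $\Delta_h(u^\star,t)\le\lambda^\star t+H$;
- (P4) $|\hat V(h)-V(h)|\le H$.

A *rule* chooses $u_t$ from $\hat V(0),\dots,\hat V(t)$ and private randomness. Its *regret* is

$$R(t)=V(t)-V(0)-\lambda^\star t .$$

The measurement error may depend arbitrarily on past doses. Randomness in the plant that is independent of the rule's is covered by conditioning on it.

**Theorem 5:** Let $T\ge2$, $\delta\in(0,1)$, and $\Lambda=\log(2mT/\delta)$. There is a randomized rule, depending only on $U,H,T,\delta$, such that on every $(H,\lambda^\star)$-plant, with probability at least $1-\delta$,

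$$\max_{t\le T}R(t)=O\big(H\,m^{28}\Lambda^{25}\big).$$

If the rule is given $\lambda^\star$, the bound is $O(Hm^{14}\Lambda^{12})$. The implied constants are absolute.

### C. Applications

*1) Combination therapy from viral load measurements:* Let $x_i$ be the population of mutant $i$, let $d=0$ and $x(0)\neq0$, and put $V=\log\mathbf 1^Tx$. Lemma 1 gives (P1). By the comparison principle, (P2) holds if $|K_{ii}(u-v)|\le H$ for all $i$ and all $u,v\in U$. Condition (P4) says that the load is measured within a factor $e^H$. Condition (P3) holds if the transition matrix under $u^\star$ satisfies

$$\|\Phi(s+t,s)\|_1\le e^{H+\lambda^\star t},\qquad s\ge0,\ \ 0\le t\le T. \tag{2}$$

For constant $A$, take $u^\star$ to minimize $\alpha(A+K(u))$ and $\lambda^\star$ to be the minimum. If $A$ is irreducible, (2) holds for $H\ge\log(\max_iw_i/\min_iw_i)$, where $w$ is the left Perron vector of $A+K(u^\star)$. If $A$ is symmetric, it holds for $H\ge\frac12\log n$. For all genotypes on a given set of mutation sites, this is linear in the number of sites.

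*2) $\mathcal H_\infty$ control of an unknown network:* Let $A$ be constant and $x(0)=0$, and let $d$ be an unmeasured nonnegative signal with $|d(t)|\le1$. Suppose that $\|\Phi(s+t,s)\|\le\kappa e^{-\rho t}$, with $\rho>0$, for all dose sequences. This holds, for example, for nonnegative leader gains in a strongly connected consensus network in which one fixed gain is bounded away from zero.

Let $J_\infty(u)$ be the $\mathcal H_\infty$ norm from $d$ to $z$ under the constant dose $u$, and put

$$V(t)=\int_0^t|z|^2,\qquad \lambda^\star=\min_{u\in U}J_\infty(u)^2,\qquad Z=\frac{\kappa\|B\|\|C\|}{\rho},\qquad H\ge Z^2\Big(1+\frac{2\kappa}\rho\Big).$$

Lemma 1 gives (P1). Since $|z|\le Z$ and $J_\infty\le Z$, we have (P2) and $\lambda^\star\le H$.

For (P3), split the output after a switch to $u^\star$ into its free part $z_0$ and its forced part $z_d$. The energy of $z_d$ over $t$ steps is at most $\lambda^\star t$. Moreover, $|z|^2-|z_d|^2\le2Z|z_0|$ and $\int|z_0|\le\kappa Z/\rho$. Thus, if the accumulated energy is measured within $H$, Theorem 5 gives

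$$\int_0^T|z|^2\le T\min_{u\in U}J_\infty(u)^2+O(Hm^{28}\Lambda^{25})$$

with probability at least $1-\delta$.

*Remark 1:* As in [4], a known convex regularizer $g$ can be included. If $|g|\le H$ on $U$, add $\sum_{s<t}g(u_s)$ to $V$ and $\hat V$, add $g(u^\star)$ to $\lambda^\star$, and replace $H$ by $3H$.

## III. MODEL-FREE OPTIMAL CONTROL

We first build a test for a candidate rate $\lambda$. While it runs, the test keeps the cost within a fixed allowance of rate $\lambda$. If it stops, then $\lambda$ was too small, with high probability. We then raise $\lambda$ from below.

### A. Testing a rate

By John's theorem, we may choose affine coordinates in which $U\subset\mathbb B$ and $U$ contains a ball of radius $1/m$. Set

$$L=\lceil\log_2T\rceil,\quad r=\frac1{4m^2},\quad \nu=\frac1{(m+2)L},\quad \beta=\frac{\nu}{224mL},$$

$$\sigma_1=\frac{\beta}{28m},\quad \sigma_0=e^{-L}\sigma_1,\quad \eta=\frac{\nu\sigma_1}{100},\quad G=\frac{20H}{\eta},$$

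$$M=\lceil8m(m+1)\log(mT)\rceil+1,\qquad N=\lceil5000\,\eta^{-2}\log(13mMT/\delta)\rceil .$$

Define three intervals of levels and $m+1$ nonnegative weights on $\mathbb B$:

$$I_0=[G,8G],\qquad I_1=[G,2G],\qquad I_2=[7G,8G],$$

$$q_0(\xi)=1-|\xi|^2,\qquad q_i(\xi)=(1+\xi_i)\,q_0(\xi),\quad i=1,\dots,m.$$

We have $|\nabla q_i|\le5$ on $\mathbb B$. For $\xi$ uniform on $\mathbb B$, we have $\mathbf Eq_i(\xi)=2/(m+2)$.

**Definition 2:** A *stage* $(u,\ell)$, started at time $s$, holds the dose $u$ until the first $t\ge1$ with $\hat V(s+t)-\hat V(s)-\lambda t>\ell$. This $t$ is its *duration*.

**Definition 3:** A *round* for the ellipsoid $c+P\mathbb B$ draws a *type* $j$ uniformly from $\{0,1,2,3\}$. If $j=3$, it runs $L+1$ stages $(c,3G)$. Otherwise it proceeds as follows.

1. Draw $k\in\{1,\dots,L\}$, $\xi\in\mathbb B$, and $\ell\in I_j$ uniformly and independently.
2. If $j=0$, set $\sigma=\sigma_1$. If $j\in\{1,2\}$, draw $\log\sigma$ independently and uniformly from $[\log\sigma_0,\log\sigma_1]$.
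3. Run $k-1$ stages $(c,3G)$ and then one stage $(c+\sigma P\xi,\ell)$.
4. Record $Y=L^{-1}\log_2(\text{duration of the last stage})$.

**Algorithm 1: Test$(\lambda)$**

Start from $E=c+P\mathbb B=\mathbb B$. Repeat the following $M$ times, then stop.

1. If one of the points $c\pm Pe_i/(2m)$ is outside $U$, use a separating hyperplane to find a unit vector $a$ with $\langle a,w\rangle\ge-1/(2m)$ whenever $c+Pw\in U$. Go to step 4.
2. Run a *batch* of $N$ rounds. For $j=0,1,2$ and $i=0,\dots,m$, compute
$$\hat b_{ji}=-\frac4N\sum_{\text{rounds of type }j}Y\,\nabla q_i(\xi).$$
3. If some $\hat b_{ji}$ has norm at least $\beta$, let $a$ be its direction. Otherwise let $a$ be the direction of $\hat b_{00}$, or any unit vector if $\hat b_{00}=0$.
4. Replace $E$ by the ellipsoid of Lemma 3.

When step 2 is reached, $U$ contains the convex hull of the points in step 1, and hence it contains $c+2rP\mathbb B$. Since $\sigma_1<r$, all doses are admissible.

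The final ellipsoid satisfies

$$\operatorname{vol}E<(mT)^{-m}\operatorname{vol}\mathbb B. \tag{3}$$

Cuts from step 1 never remove points of $U$. By (3), the test must therefore reach step 2, so it lasts at least one time step.

Write $F_h(u,t)=\Delta_h(u,t)-\lambda t$ for the excess cost at rate $\lambda$.

**Lemma 6:** Let $|\lambda|\le H$ and $\ell\ge0$. Throughout a stage $(u,\ell)$, the excess is at most $\ell+6H$. Throughout Test$(\lambda)$, the total excess is at most

$$Q:=9G(L+1)NM=O(Hm^{14}\Lambda^{12}).$$

*Proof:* By (P4), the excess before the last step of a stage is at most $\ell+2H$. By (P2) and (P3), one step adds at most $\lambda^\star+2H-\lambda\le4H$. There are at most $(L+1)NM$ stages, each with $\ell\le8G$, and $G\ge20H$. The order of $Q$ follows from $\eta^{-1}=O(m^4L^3)$. ■

The main work is to show that the test is unlikely to stop early unless $\lambda$ is too small.

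**Proposition 7:** Let $|\lambda|\le H$, and let $S\in\{1,\dots,T\}$ satisfy $(\lambda^\star-\lambda)S\le H$. From any initial history, Test$(\lambda)$ stops in fewer than $S$ steps with probability at most $\delta/T$.

Fix such an $S$. For the analysis only, we also end every stage after $S$ steps. This does not affect the event in question, and it ensures that $Y\in[0,1]$.

Define the set of good doses

$$\mathcal G=(1-1/T)\,u^\star+(1/T)\,U\subset U .$$

Its volume is at least $(mT)^{-m}\operatorname{vol}\mathbb B$. By (P1)–(P3),

$$F_h(v,t)\le F_h(u^\star,t)+Ht/T\le3H\qquad\text{for all }v\in\mathcal G,\ t\le S,\text{ and }h. \tag{4}$$

### B. The information in one round

Consider a round that starts at the history $h_1$. For $k=1,\dots,L+1$, let $t_k$ be the duration of a stage $(c,3G)$ started at $h_k$, and let $h_{k+1}$ be the history at its end. Call the round *short* if $t_1+\dots+t_{L+1}<S$. Put

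$$\tau_k(u,\ell)=\min\big\{S,\ \inf\{t\ge1:F_{h_k}(u,t)>\ell\}\big\},$$

$$f_j(y)=\frac1{L^2}\sum_{k=1}^L\frac1{|I_j|}\int_{I_j}\log_2\tau_k(c+Py,\ell)\,d\ell,\qquad j=0,1,2 .$$

All these objects are determined before the random choices of the round are made.

**Lemma 8:** The following statements hold.

(a) Each $f_j$ takes values in $[0,1]$ and is $(T/r)$-Lipschitz on $r\mathbb B$.

(b) If $c+Pw\in\mathcal G$, then for almost every $y\in r\mathbb B$,

$$\langle\nabla f_j(y),w-y\rangle\ge0\quad(j=0,1,2),\qquad \langle\nabla f_0(y),w-y\rangle\ge\frac{f_2(y)-f_1(y)}{14}.$$

(c) We have $f_2\ge f_1$. In a short round, $f_2(0)-f_1(0)\ge0.58/L$.

(d) Given the past, the type $j\le2$, $\sigma$, and $\xi$, the mean of $Y$ is within $2H/G$ of $f_j(\sigma\xi)$.

*Proof:* The function $\ell\mapsto L^{-1}\log_2\tau_k(u,\ell)$ is nondecreasing with values in $[0,1]$. Hence $f_2\ge f_1$. Also, shifting $\ell$ by $s$ changes the average of this function over $I_j$ by at most $|s|/G$.

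(a) For $t\le S$, the map $y\mapsto F_{h_k}(c+Py,t)$ is convex on $2r\mathbb B$ with oscillation at most $HT$. It is therefore $(HT/r)$-Lipschitz on $r\mathbb B$. The effect on $\tau_k$ of replacing $y$ by $y'$ is thus bracketed by level shifts of $\pm HT|y-y'|/r$. Now use $H\le G$.

(b) Let $v=c+Pw$, $u=c+Py$, and $u'=(1-\theta)u+\theta v$ with $\theta\in[0,1]$. Suppose that $\ell\ge G$, $t\le S$, and $F_{h_k}(u,t)\le\ell+\theta G/2$. By convexity and (4),

$$F_{h_k}(u',t)\le(1-\theta)(\ell+\theta G/2)+3\theta H\le\ell .$$

It follows that

$$\tau_k(u',\ell)\ge\tau_k(u,\ell+\theta G/2)\ge\tau_k(u,\ell).$$

This proves the first inequality.

Shifting $I_0$ by $\theta G/2$ adds an interval above $8G$ and removes an initial part of $I_1$. The mean of $\log_2\tau_k(u,\cdot)$ on the added interval is at least its mean on $I_2$. Its mean on the removed interval is at most its mean on $I_1$. Since $|I_0|=7G$,

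$$f_0(y+\theta(w-y))-f_0(y)\ge\frac{\theta}{14}\big(f_2(y)-f_1(y)\big).$$

Divide by $\theta$ and let $\theta\to0$ at points of differentiability.

(c) In a short round, none of the $L+1$ stages is cut off. Thus $F_{h_k}(c,t_k)>3G-2H\ge2G$, and so $\tau_k(c,\ell)\le t_k$ on $I_1$. By Lemma 6, the excess during two consecutive stages is at most $6G+12H\le7G$. Hence $\tau_k(c,\ell)\ge t_k+t_{k+1}$ on $I_2$. With $s_k=\log_2(t_{k+1}/t_k)$, we obtain

$$f_2(0)-f_1(0)\ge\frac1{L^2}\sum_{k=1}^L\log_2(1+2^{s_k}).$$

The sum of the $s_k$ telescopes to $\log_2(t_{L+1}/t_1)\ge-L$. The function $\log_2(1+2^s)$ is convex and increasing. By Jensen's inequality, the right side is at least $L^{-1}\log_2(3/2)>0.58/L$.

(d) By (P4), the observed duration lies between $\tau_k(u,\ell-2H)$ and $\tau_k(u,\ell+2H)$, where $u=c+\sigma P\xi$. Average over $k$ and $\ell$. ■

*Remark 2:* A single stage can be uninformative, because a long delay followed by a sudden burst makes all levels be reached at almost the same time. Part (c) shows that this cannot happen in most of $L$ consecutive stages, since durations between $1$ and $T$ cannot keep shrinking.

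### C. Cutting planes

The gradient of a smoothed version of $f_j$ need not point toward the good doses. The error is the derivative with respect to the smoothing radius. We show that this derivative is a sum of coordinates of the estimated vectors. If it is large, then one of those vectors is long enough to give a shallow cut.

**Lemma 9:** Let $w\in\mathbb B$. Let $f_0,f_1,f_2$ satisfy Lemma 8(a), the inequalities of Lemma 8(b) for this $w$, and $f_2(0)-f_1(0)\ge1/(2L)$. Define

$$b_{ji}=-\mathbf E\,[f_j(\sigma\xi)\nabla q_i(\xi)],$$

with $(\sigma,\xi)$ distributed as in a round of type $j$. If $|\hat b_{ji}-b_{ji}|\le\eta$ for all $j,i$, then the vector $a$ in step 3 satisfies $\langle a,w\rangle\ge-1/(2m)$.

*Proof:* Fix $\sigma\in[\sigma_0,\sigma_1]$ and take expectations over $\xi$ only. The weights $q_i$ vanish on the unit sphere, so integration by parts gives

$$b_{ji}(\sigma):=-\mathbf E[f_j(\sigma\xi)\nabla q_i]=\sigma\,\mathbf E[q_i\nabla f_j(\sigma\xi)],$$

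$$D_{ji}(\sigma):=-\mathbf E\big[f_j(\sigma\xi)\,(mq_i+\langle\xi,\nabla q_i\rangle)\big]=\sigma\,\mathbf E[q_i\langle\nabla f_j(\sigma\xi),\xi\rangle].$$

The first expression for $D_{ji}$ shows that $|D_{ji}|\le2+5=7$. By Lemma 8(b),

$$\langle b_{ji}(\sigma),w\rangle-\sigma D_{ji}(\sigma)=\sigma\,\mathbf E\big[q_i\langle\nabla f_j(\sigma\xi),w-\sigma\xi\rangle\big]\ge0. \tag{5}$$

Since $q_i-q_0=\xi_iq_0$, we also have

$$\sum_{i=1}^m\langle e_i,\,b_{ji}(\sigma)-b_{j0}(\sigma)\rangle=D_{j0}(\sigma)=\sigma\frac{d}{d\sigma}\mathbf E[q_0f_j(\sigma\xi)]. \tag{6}$$

Suppose first that $a$ is the direction of a vector with $|\hat b_{ji}|\ge\beta$. Averaging (5) over $\sigma$ gives

$$\langle\hat b_{ji},w\rangle\ge-7\sigma_1-\eta\ge-\frac\beta{2m},$$

and the claim follows.

Otherwise, $|b_{ji}|\le2\beta$ for all $j,i$. By (6), the average of $D_{j0}(\sigma)$ under the type $j$ distribution has absolute value at most $4m\beta=\nu/(56L)$. For $j=0$, this gives $|D_{00}(\sigma_1)|\le\nu/56$. For $j=1,2$, integrate (6) with respect to $\log\sigma$ over its range, which has length $L$. This gives

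$$\big|\mathbf E[q_0f_j(\sigma_1\xi)]-\mathbf E[q_0f_j(\sigma_0\xi)]\big|\le\nu/56 .$$

The Lipschitz bound gives $|f_j(\sigma_0\xi)-f_j(0)|\le\sigma_0T/r\le\sigma_1/r\le\nu/56$. Consequently,

$$\mathbf E\big[q_0\,(f_2-f_1)(\sigma_1\xi)\big]\ge\frac2{m+2}\cdot\frac1{2L}-\frac{4\nu}{56}\ge\frac\nu2 .$$

Now use the identity in (5) for $j=i=0$, together with the second inequality of Lemma 8(b):

$$\langle b_{00},w\rangle\ge\sigma_1\Big(\frac\nu{28}-\frac\nu{56}\Big)>\eta .$$

Hence $\langle\hat b_{00},w\rangle>0$. ■

*Proof of Proposition 7:* In a given batch, let $\bar f_j$ be the average of the functions $f_j$ over its $N$ rounds, and define $b_{ji}$ from $\bar f_j$. These averages inherit Lemma 8(a) and (b).

The estimate $\hat b_{ji}$ is the average over rounds of $-4\cdot\mathbb 1_{\{\text{type}=j\}}Y\nabla q_i(\xi)$. This vector has norm at most $20$, and its mean given the past has norm at most $5$. By Lemma 8(d), that mean is within $10H/G=\eta/2$ of $-\mathbf E[f_j(\sigma\xi)\nabla q_i(\xi)]$, where $f_j$ is the function of that round. Lemma 4 with $b=25$ yields

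$$\mathbf P\big(|\hat b_{ji}-b_{ji}|>\eta\big)\le2e^{-N\eta^2/5000}.$$

Whether a round is short is determined before its type is drawn. Consider the event that more than $N/10$ rounds of the batch are not short and that none of these has type 3. Its probability is at most $(3/4)^{N/10}\le e^{-N\eta^2/5000}$.

Over all batches, these exceptional events have total probability at most

$$M(6m+7)\,e^{-N\eta^2/5000}\le\delta/T .$$

Suppose that none of them occurs and that the test stops in fewer than $S$ steps. A type 3 round that is not short takes at least $S$ steps, so there was no such round. Hence at least $0.9N$ rounds in each batch were short. By Lemma 8(c),

$$\bar f_2(0)-\bar f_1(0)\ge\frac{0.9\cdot0.58}{L}\ge\frac1{2L}.$$

By Lemma 9, each cut from step 3 retains every point of $\mathcal G\cap E$. So does each cut from step 1. Thus $\mathcal G\subset E$ throughout, which contradicts (3). ■

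### D. Finding the optimal rate

A guess above $\lambda^\star$ may never be rejected and can cause linear regret. We therefore approach $\lambda^\star$ from below.

**Algorithm 2: Model-free dosing**

Set $\lambda=-H$. Run Test$(\lambda)$. If it stops after $s$ steps, increase $\lambda$ by $H/(s+1)$ and run the test again.

*Proof of Theorem 5:* If $\lambda^\star$ is known, run Test$(\lambda^\star)$. Lemma 6 and Proposition 7 with $S=T$ give $\max_{t\le T}R(t)\le Q$ with probability at least $1-\delta$.

Otherwise, run Algorithm 2. Let the $k$th test have rate $\lambda_k$, gap $\varepsilon_k=\lambda^\star-\lambda_k$, and length $s_k\ge1$. Initially, $0\le\varepsilon_1\le2H$. Whenever $\varepsilon_k\ge0$, we have $|\lambda_k|\le H$, and we apply Proposition 7 with

$$S_k=\min\{T,\lfloor H/\varepsilon_k\rfloor\}.$$

Here $H/0=\infty$, and nothing is needed when $S_k=0$. At most $T$ tests start before time $T$. With probability at least $1-\delta$, each of them that has $\varepsilon_k\ge0$ satisfies $s_k\ge S_k$. We work on this event.

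Let tests $1,\dots,p$ be those that stop before time $T$, so that $s_k+1\le T$ for $k\le p$. By induction on $k\le p$,

$$a_k:=\frac{\varepsilon_k(s_k+1)}H>1,\qquad \varepsilon_{k+1}=\varepsilon_k\Big(1-\frac1{a_k}\Big)>0,\qquad \varepsilon_k>\frac HT .$$

If $p\ge1$, the inequality $1/a_k\le\log(\varepsilon_k/\varepsilon_{k+1})$ gives

$$\sum_{k\le p}\frac1{a_k}\le1+\log\frac{\varepsilon_1}{\varepsilon_p}\le1+\log(2T).$$

By Lemma 6, test $k\le p$ increases the regret by at most

$$Q-\varepsilon_ks_k\ \le\ Q+2H-Ha_k\ \le\ \frac{(Q+2H)^2}{4Ha_k}.$$

A test in progress adds at most $Q$, because its gap is nonnegative. Therefore

$$\max_{t\le T}R(t)\le Q+\frac{(Q+2H)^2}{4H}\big(1+\log(2T)\big)=O(Hm^{28}\Lambda^{25}).\qquad■$$

For time-invariant systems, an asymptotic guarantee needs no prior bound at all.

**Corollary 10:** There is a randomized rule, depending only on $U$, with the following property. Consider any system (1) of any dimension, with constant $A$, $d=0$, and $x(0)\ne0$. Suppose that $\log\mathbf 1^Tx$ is measured with bounded error. Then, almost surely, along the sampling times,

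$$\log\mathbf 1^Tx(t)\le t\,\min_{u\in U}\alpha(A+K(u))+O(\log^{28}t).$$

The implied constant may depend on the system and on the sample path. In particular, the population decays exponentially whenever some dose in $U$ is stabilizing.

*Proof:* Run Algorithm 2 on consecutive epochs $k=1,2,\dots$ with $T=2^k$, $H=k^2$, and $\delta=2^{-k}$. For a minimizer $u^\star$, the Jordan form gives $\|e^{(A+K(u^\star))t}\|_1\le\kappa(1+t)^ne^{\lambda^\star t}$ for some $\kappa$. Hence (2), and with it Definition 1, holds in all sufficiently late epochs. By Theorem 5 and the Borel–Cantelli lemma, the regret within epoch $k$ is $O(k^{27})$ for all but finitely many $k$. Sum over epochs. ■

By Lemma 2, for irreducible $A$ and $x(0)>0$ this is the best exponential rate available even to a controller that knows the model and measures the full state.

## IV. EXAMPLES

We now construct time-invariant positive systems that give lower bounds. Throughout, $U=[0,1]^m$, $H\ge1$, $d=0$, and $V=\log\mathbf 1^Tx$. The number of states may depend on $T$, $m$, and $H$.

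**Lemma 11:** Let $u^\star\in U$. Let $g_0,\dots,g_{T-1}$ be independent random vectors, each taking finitely many values, with $\|g_t\|_1\le H$. Put

$$W(t)=\sum_{s<t}\log\mathbf E\,e^{\langle g_s,\,u_s-u^\star\rangle},$$

where the expectation is over $g_s$ alone. For every $\varepsilon>0$, there is a system (1) with constant $A$ that satisfies (P1)–(P3) with $\lambda^\star=\min_{u\in U}\alpha(A+K(u))=0$. It has $V(0)=0$ and $|V(t)-W(t)|\le\varepsilon$ for all dose sequences and all $t\le T$.

*Proof:* Fix a positive integer $\omega$. Consider a Markov chain whose state consists of a realization of $(g_0,\dots,g_{T-1})$ and a counter $i$. The realization never changes. The counter starts at $0$ and increases at rate $\omega$ until it reaches $\omega T$.

Let $x(0)$ be the initial distribution of the chain. Let $A+K(u)$ be its transposed generator plus the diagonal matrix with entries $\langle g_{\lfloor i/\omega\rfloor},u-u^\star\rangle$, where $g_T=0$. Lemma 1 gives (P1), and $\|g_t\|_1\le H$ gives (P2). Mass is conserved under $u^\star$, which gives (P3). The absorbing states contribute the eigenvalue $0$ for every $u$, so the minimal abscissa is $0$.

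By the Feynman–Kac formula,

$$\mathbf 1^Tx(t)=\mathbf E\exp\int_0^t\langle g_{\lfloor i(s)/\omega\rfloor},\,u(s)-u^\star\rangle\,ds .$$

As $\omega\to\infty$, the expected measure of $\{s\le T:\lfloor i(s)/\omega\rfloor\ne\lfloor s\rfloor\}$ tends to zero. The integrand is bounded by $H$ in absolute value. Hence $V(t)\to W(t)$, uniformly in the doses and in $t\le T$. ■

### A. Deterministic rules

**Proposition 12:** For every deterministic rule and every $T\ge2$, there are a time-invariant system and a measurement forming an $(H,0)$-plant on which

$$R(T)\ge H\big(\tfrac12T^{m/(m+1)}-1\big).$$

*Proof:* Let $\gamma=\frac12T^{-1/(m+1)}$. Let $u_0,\dots,u_{T-1}$ be the doses that the rule chooses when it is shown $\hat V(t)=H\gamma t$. By averaging over $U$, there is a point $u^\star$ for which at most $(2\gamma)^mT$ indices $t$ satisfy $\|u_t-u^\star\|_\infty<\gamma$.

Set $g_t=0$ for these indices. For the others, choose a deterministic $g_t$ with $\|g_t\|_1\le H$ and $\langle g_t,u_t-u^\star\rangle=H\gamma$. Along this dose sequence,

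$$0\le H\gamma t-W(t)\le H\gamma(2\gamma)^mT=H/2 .$$

Apply Lemma 11 with $\varepsilon=H/2$. Define $\hat V=H\gamma t$ on the prefixes of this sequence and $\hat V=V$ on all other histories. Then (P4) holds, the rule plays this sequence, and $V(T)\ge H\gamma T-H$. ■

### B. Randomized rules

**Proposition 13:** Let $T\ge16mH$. For every randomized rule, there are a time-invariant system and a measurement forming an $(H,0)$-plant on which

$$\mathbf E\,R(T)\ge\frac{Hm}{400}\Big\lfloor\log_{16}\frac T{mH}\Big\rfloor .$$

*Proof:* Let $J=\lfloor\log_{16}(T/(mH))\rfloor$. Take $m$ consecutive blocks of $\lfloor T/m\rfloor$ steps. In block $i$, let $g_t=\pm He_i$ with equal probabilities, and let $g_t=0$ after the last block. A step in block $i$ adds $\psi(y-Hu_i^\star)\ge0$ to $W$, where $\psi=\log\cosh$ and $y=H\langle e_i,u_t\rangle$.

Independently for each block $i$, draw uniform independent signs $\zeta_1,\dots,\zeta_J$ and set

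$$\theta_j=\tfrac12+\sum_{k=1}^j\zeta_k4^{-k},\qquad u_i^\star=\theta_J/H .$$

Divide the beginning of the block into phases $j=0,\dots,J-1$. A step in phase $j$ has *weight*

$$\mu=\psi(y-\theta_j)+16^{-j}\le2H.$$

The phase ends once its total weight reaches $H/8$. Its total weight is therefore at most $17H/8$, and it lasts at most $16^jH$ steps. Thus all phases fit in the block.

Let $\hat V$ be the value of $W$ computed with $\theta_k$ in place of $\theta_J$ throughout the current block, where $k$ is the number of phases completed in that block. Earlier blocks are reported exactly. On histories longer than $T$, put $\hat V=V$.

We verify (P4). We have $0\le\psi''\le1$ and $(\psi')^2\le2\psi$. For $j\le k$, both $\theta_k$ and $\theta_J$ are within $4^{-j}/3$ of $\theta_j$, and they are within $4^{-k}/3$ of each other. A step of phase $j\le k$ therefore contributes an error of at most

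$$\frac{4^{-k}}3\Big(\sqrt{2\psi(y-\theta_j)}+\frac{4^{-j}}3\Big)\le\frac{4^{j-k}}3\,\mu .$$

Summing gives $|\hat V-W|\le\frac13\cdot\frac43\cdot\frac{17H}8=\frac{17H}{18}$. Hence (P4) holds when $\varepsilon\le H/18$ in Lemma 11.

In phase $j$, the observations so far do not depend on $\zeta_{j+1},\dots,\zeta_J$. Put $v=y-\theta_j$ and $a=4^{-j-1}$. Since $\psi$ is convex and even, the conditional mean increase of $W$ in such a step is at least

$$\tfrac12\big(\psi(v+a)+\psi(v-a)\big)\ge\max\{\psi(v),\psi(a)\}\ge\mu/41 .$$

The last inequality uses $\psi(a)\ge0.4a^2=16^{-j}/40$. Summing over phases and blocks yields $\mathbf EW(T)\ge mJH/328$. Take $\varepsilon$ small enough, and fix signs for which the expected regret is at least its average over the signs. ■

## V. CONCLUDING REMARKS

The convexity that makes diagonal control of positive systems tractable also allows the optimal growth rate to be reached without a model. Under Definition 1, one noisy scalar per step suffices for regret polynomial in $m$ and $\log T$. The dependence on $H$ is linear, and at least linear dependence on each of $H$, $m$, and $\log T$ is unavoidable for large horizons. Deterministic rules suffer worst-case regret polynomial in $T$, with an exponent that tends to one as $m$ grows.

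The exponents in Theorem 5 have not been optimized and are far too large for clinical use. In the growth problem, the regret bounds the logarithm of the population, so the transient in the population itself can be very large. The $\mathcal H_\infty$ application assumes uniform stability and bounded nonnegative disturbances. The white-noise $\mathcal H_2$ problem is not covered, since its sample paths leave the nonnegative orthant. Closing the gap between Theorem 5 and Proposition 13 remains open.
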